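# How Much Curvature Information Does Correlated Noise Need? Optimal Non-Convex Guarantees for DP-MF

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MF methods improve private training by correlating the privacy noise across iterations. Gu et al. (2025) bound their error on non-convex losses in terms of the eigenvalues of a Hessian upper bound $\hat H$. That proof assumes a gradient inequality which does not follow from a Hessian bound, even for logistic regression. We remove this assumption. Under the two-sided bound $-\hat H\preceq\nabla^2\mathcal L\preceq\hat H$, we prove a guarantee for every mixing matrix and determine the minimax noise floor, up to a universal constant, for every spectrum. As the learning rate $\eta$ tends to zero, the floor is $(1+o(1))\,\pi^{-2}\eta^2\sigma^2\operatorname{Tr}(\hat H^2)\log^2(1/\eta)$. This value is attained even when only the eigenvalues of the Hessians are controlled and their eigenvectors are arbitrary. We also show that an upper bound alone is not enough: in high dimension and at small learning rates, no mixing matrix then improves on independent noise to leading order.

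## 1 Introduction

Differential privacy (Dwork et al., 2006) restricts how much a trained model can reveal about any one training record. DP-SGD (Abadi et al., 2016) achieves it by perturbing each gradient with fresh Gaussian noise, at a substantial cost in accuracy. DP-MF methods lower this cost by passing the noise through the inverse of a mixing matrix $C$, so that later steps undo part of the earlier perturbations.

How much should be undone depends on the curvature of the loss. Gu et al. (2025) estimate a Hessian upper bound $\hat H$ from public data and choose $C$ from its eigenvalues, a method they call NoiseCurve. Their main theorem (Theorem 4.2 there) says that the noise term for a non-convex loss is at most a constant times the noise term for the quadratic with Hessian $\hat H$. It assumes
$$\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le\|\hat H(x-y)\|\quad\text{for all }x,y.\tag{P}$$

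They describe (P) as a consequence of the Hessian upper bound, but it is much stronger. It forbids a move along a flat direction of $\hat H$ from noticeably changing the gradient in a sharp direction. We study what remains true without it. Our contributions are as follows.

1. **We replace (P) by a two-sided Hessian bound.** Our guarantee covers every mixing matrix (Theorem 4.1). For a class of Toeplitz matrices that includes many standard mechanisms, it recovers the quadratic noise term, plus a transient term given by the NoiseCurve objective (Theorem 4.3). Neither the transient nor the restriction on $C$ can be dropped.
2. **We show that eigenvalue information suffices.** Bounds on the operator norm, Frobenius norm and trace of the Hessians give a dimension-free guarantee (Theorem 4.4).
3. **We determine the best possible noise floor.** The result is tight up to a universal constant for every spectrum, and has the exact leading constant as $\eta\to0$ (Theorem 4.5).
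4. **We show that negative curvature must be controlled.** Given only $\nabla^2\mathcal L\preceq\hat H$, independent noise is asymptotically minimax optimal in high dimension (Theorem 5.1).

## 2 Related Work

**Correlated Noise and DP-MF.** Kairouz et al. (2021) correlated the noise through tree aggregation. Denisov et al. (2022) used general factorizations, and Choquette-Choo et al. (2023) used banded ones. Explicit Toeplitz choices include the square root (Fichtenberger et al., 2023), $\nu$-DP-FTRL (Choquette-Choo et al., 2024), the banded inverse square root (Kalinin et al., 2025) and DP-$\lambda$CGD (Kalinin et al., 2026).

**Convergence Guarantees.** The closest work is that of Gu et al. (2025). Koloskova et al. (2023) treat arbitrary correlations on $L$-smooth losses, and Belay et al. (2026) extend that analysis to dynamic clipping. These two analyses must also cover $\frac L2\|w\|^2$ on $\mathbb R^p$, so they pay for $pL^2$ where we pay for $\operatorname{Tr}(\hat H^2)$. Choquette-Choo et al. (2024) obtain effective-dimension bounds for linear regression and numerical bounds for strongly convex losses. We use their mechanism and their frequency-domain recipe for the optimal correlation. Gupta and Viswanadha (2026) extend the quadratic formula of Gu et al. to momentum.

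**Proof Techniques.** Moving an unstable perturbation of a trajectory into the driving noise is a classical idea from Malliavin calculus; see Hairer and Mattingly (2006) and the path-kernel method of Ni (2025). Interpolation along the Hamilton–Jacobi flow comes from Bobkov et al. (2001), and the Moreau envelope as a potential from Davis and Drusvyatskiy (2019). Our hard instance is a truncation of the max-stable random field of Smith (1990).

## 3 Motivation

Let $\mathcal L\in C^2(\mathbb R^p)$ have finite infimum $\mathcal L^*$, and put $\Delta=\mathcal L(w_0)-\mathcal L^*$. Let $C\in\mathbb R^{T\times T}$ be invertible and lower triangular, indexed from $0$. Let $z_0,\dots,z_{T-1}\sim N(0,\sigma^2I_p)$ be independent. As in Gu et al., we study
$$w_{t+1}=w_t-\eta\big(\nabla\mathcal L(w_t)+\xi_t\big),\qquad \xi_t=\sum_{u\le t}(C^{-1})_{tu}z_u,\qquad \mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|^2 .$$
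We call $C$ *normalized* if its columns have norm at most one, which is the usual privacy constraint.

Fix a nonzero $\hat H\succeq0$ with eigenvalues $\mu_i$, and write
$$L=\max_i\mu_i,\quad h=\operatorname{Tr}\hat H,\quad F^2=\operatorname{Tr}(\hat H^2),\quad\theta_i=1-\eta\mu_i,\quad K=(C^\top C)^{-1}.$$
**Throughout, $0<\eta\le1/L$**, and $0^0=1$.

On the quadratic with Hessian $\hat H$, the $i$-th eigencoordinate of $w_t$ has variance $\eta^2\sigma^2V_t(i)$, where $V_t(i)=\sum_{r,s<t}\theta_i^{2t-2-r-s}K_{rs}$. The noise therefore raises the final loss and $\mathcal G_T$, respectively, by
$$\mathcal E_{\rm loss}=\frac{\eta^2\sigma^2}2\sum_i\mu_iV_T(i),\qquad \mathcal E_{\rm grad}=\frac{\eta^2\sigma^2}T\sum_{t<T}\sum_i\mu_i^2V_t(i).$$
NoiseCurve minimizes $\mathcal E_{\rm loss}$. Under (P), the non-convex analysis of Gu et al. gives
$$\mathcal G_T\le\frac{4\Delta}{\eta T}+10\,\mathcal E_{\rm grad}.\tag1$$
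This is the bound that their proof yields. Their printed statement drops a factor of $\eta$ and replaces the sum over $t$ by a Hadamard product that does not equal it.

We compare (P) with three other conditions, each required at every point.

- **(B) Two-sided bound:** $-\hat H\preceq\nabla^2\mathcal L\preceq\hat H$.
- **(S) Spectral bound:** $\|\nabla^2\mathcal L\|_{\rm op}\le L$, $\ \|\nabla^2\mathcal L\|_F\le F$ and $\operatorname{Tr}\nabla^2\mathcal L\le h$.
- **(U) Upper bound:** $\nabla^2\mathcal L\preceq\hat H$.

Condition (P) gives $(\nabla^2\mathcal L)^2\preceq\hat H^2$, and hence (B), because the square root is operator monotone. Condition (B) implies (U), and it implies (S) by Lemma A.3.

Logistic regression satisfies (B) with $\hat H=\frac14\sum_jx_jx_j^\top$, but it can violate (P). Take two linearly independent, non-orthogonal examples in the plane. The Hessians come arbitrarily close to $A=\frac14x_1x_1^\top$, and $A\hat H^{-1}$ is an oblique projection, whose norm exceeds one.

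Under (B) one still has $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|^2\le L\|x-y\|^2_{\hat H}$. Using this in the proof of (1) turns each $\mu_i^2$ into $L\mu_i$, which can cost a factor of order $\sqrt p$. Moreover, (1) itself is false under (B).

**Example 3.1.** Let $w=(y,x)\in\mathbb R\times\mathbb R^n$ and $\hat H=\operatorname{diag}(1,n^{-1/2},\dots,n^{-1/2})$. Take $\eta=\sigma=1$, $w_0=0$ and $T=2$.

Let $q$ be half the squared distance to the cone $\{y\ge\|x\|\}$. In the regions $y\ge\|x\|$, $|y|\le\|x\|$ and $y\le-\|x\|$, the derivative $-\partial_yq$ equals $0$, $(\|x\|-y)/2$ and $-y$. So $-\partial_yq\ge(\|x\|-y)/2$ everywhere. Let $\bar q$ be the convolution of $q$ with an even mollifier supported in the unit ball. By Jensen's inequality, $\bar q$ obeys the same lower bound.

The convex loss $\mathcal L(w)=\bar q(\hat H^{1/2}w)$ satisfies (B), with $\Delta\le\frac12$ and $\|\nabla\mathcal L(0)\|\le1$. Writing $\xi_0^x$ for the $x$-part of $\xi_0$,
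$$\mathbb E[-\partial_y\mathcal L(w_1)]\ge\tfrac12\big(n^{-1/4}\,\mathbb E\|\xi_0^{x}\|-1\big).$$

- (a) For $C=I$, this gives $\mathcal G_T=\Omega(\sqrt n)$, while the right side of (1) is at most $11$.
- (b) For $\xi_0=n^{1/4}z_0$ and $\xi_1=z_1-\xi_0$, it gives $\mathcal G_T=\Omega(n)$, while $\mathcal E_{\rm grad}=\sqrt n$ and $\mathcal E_{\rm loss}=1+\sqrt n$.

There is still reason to hope for $\mu_i^2$. A Hessian $A$ that is independent of a standard Gaussian vector $z$ satisfies $\mathbb E\|Az\|^2\le F^2$. The difficulty is that the Hessians along the trajectory depend on the very noise that is later cancelled, and negative curvature can amplify this dependence exponentially. We integrate by parts in the law of the whole trajectory, which leaves each Hessian acting only on noise drawn after that Hessian was determined.

## 4 New Guarantees for Correlated Noise

We first bound the error of a given mixing matrix and then optimize over the matrix. All proofs are in Appendix A.

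### 4.1 Convergence Analysis

The general bound uses the following quantities. Each depends on the index $i$ through $\theta=\theta_i$, and we regard it as a vector in $\mathbb R^p$:
$$\gamma_{rt}=-\sum_{s<r}\theta^{r-1-s}K_{st},\qquad d_t=V_{t+1}-\theta^2V_t=K_{tt}-2\theta\gamma_{tt},$$
$$n_{ut}=\sum_{r\le u}|C_{ur}\gamma_{rt}|,\qquad\psi_r=\sum_{u,t:\ r\le u\le t<T}|C_{ur}\gamma_{rt}|\,n_{ut}.$$
For $v\in\mathbb R^p$, let $\|v\|_\mu=\max_\pi\sum_i\mu_{\pi(i)}\mu_i|v(i)|$, where $\pi$ ranges over permutations.

**Theorem 4.1 (Any Mixing Matrix).** *Under (B), for every $C$,*
$$\mathcal G_T\le\frac{4\Delta}{\eta T}+\frac{\sigma^2}T\sum_{t<T}\Big[\eta\sum_i\mu_i\max\{2d_t(i),-3d_t(i)\}+12\eta^2\|\gamma_{tt}\|_\mu+24\eta^2\|\psi_t\|_\mu\Big].$$

The noise term can be computed from $C$, $\eta$, $\sigma$ and the eigenvalues of $\hat H$. It simplifies for mechanisms that inject each noise vector once and then withdraw it gradually.

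**Definition 4.2.** The matrix $C$ is *cancelling* if $C^{-1}$ is Toeplitz, and its first column $(\beta_j)$ satisfies $\beta_0>0$, $\beta_j\le0$ for $j\ge1$, and $b_j:=\beta_0+\dots+\beta_j\ge0$ for all $j$.

Independent noise and the four Toeplitz mechanisms listed in Section 2 are cancelling.

**Theorem 4.3 (Non-convex Convergence).** *Under (B), for every cancelling $C$,*
$$\mathcal G_T\le\frac{4(\Delta+\mathcal E_{\rm loss})}{\eta T}+220\,\mathcal E_{\rm grad}.$$

The quadratic $\frac12\|w-w_0\|_{\hat H}^2$ has $\mathcal G_T=\mathcal E_{\rm grad}$, so the last term is tight up to its constant for each $C$ and $\hat H$. By Example 3.1(a), $\mathcal E_{\rm loss}$ cannot be removed. By Example 3.1(b), no bound of this form holds for all $C$. The theorem also gives the NoiseCurve objective, which was derived for quadratics, a role in a non-convex guarantee.

Gu et al. observe that very different datasets produce similar Hessian spectra. Similar spectra do not imply (B), which also constrains the eigenvectors. The next result needs only (S).

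**Theorem 4.4 (Eigenvalues Suffice).** *Under (S), for every cancelling $C$,*
$$\mathcal G_T\le\frac{4\Delta}{\eta T}+(1+5\eta L)\frac{\sigma^2}T\sum_{t<T}\Big[\eta h\,b_t^2+\eta^2F^2\Big(2b_0^2+\sum_{j\le t}(b_j-b_t)^2\Big)\Big].\tag2$$
*In particular, set $\nu=\eta F^2/h$ and $\sum_j\beta_jx^j=\sqrt{\ell\,(1-(1-\nu)x)}$, where*
$$\ell=\sum_{j\ge0}16^{-j}\binom{2j}j^2(1-\nu)^{2j}\le1+\frac1\pi\log\frac1\nu .$$
*This mixing matrix is normalized and cancelling, and it satisfies*
$$\mathcal G_T\le\frac{4\Delta+12\eta^2\sigma^2h\ell^2}{\eta T}+(1+5\eta L)\,\eta^2\sigma^2F^2(\ell+2)^2.\tag3$$

In (2), noise that has not been withdrawn costs $\eta\operatorname{Tr}\hat H$, whereas noise that has been withdrawn costs only $\eta^2\operatorname{Tr}(\hat H^2)$. The mechanism in (3) is $\nu$-DP-FTRL. The theorem sets its parameter from two traces, both of which can be estimated by Hessian-vector products.

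### 4.2 Selecting the Mixing Matrix

Fix any $\Delta_0\ge0$. The *noise floor* of a class of losses is
$$\mathcal N=\limsup_{T\to\infty}\ \inf_{C\text{ normalized}}\ \sup_{\mathcal L:\ \Delta\le\Delta_0}\mathcal G_T .$$
The infimum includes non-Toeplitz matrices. Write $\mathcal N_{\rm P}\le\mathcal N_{\rm B}\le\mathcal N_{\rm S}$ for the floors under (P), (B) and (S), and define
$$W(\omega)=\sum_{i:\,\mu_i>0}\frac{\eta^2\mu_i^2}{|1-\theta_ie^{\mathrm i\omega}|^2},\qquad J=\frac1{2\pi}\int_{-\pi}^\pi\sqrt{W(\omega)}\,d\omega .$$

**Theorem 4.5 (Optimal Noise Floor).** *For every $\hat H$ and every $\eta\le1/L$,*
$$\sigma^2J^2\le\mathcal N_{\rm P}\le\mathcal N_{\rm B}\le220\,\sigma^2J^2 .$$
*One cancelling sequence, independent of $T$, achieves the upper bound. Moreover,*
$$\frac1\pi\log\frac1{\eta L}\le\frac{\sqrt{\mathcal N_{\rm P}}}{\eta\sigma F}\le\frac{\sqrt{\mathcal N_{\rm S}}}{\eta\sigma F}\le\sqrt{1+5\eta L}\,\Big(3+\frac1\pi\log\frac h{\eta F^2}\Big).$$
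*Hence, for fixed $\hat H$ and $\eta\to0$, all three floors equal $(1+o(1))\,\pi^{-2}\eta^2\sigma^2\operatorname{Tr}(\hat H^2)\log^2(1/\eta)$.*

So once $C$ is chosen well, assuming (P) gains nothing to leading order. Since (1) pays $10\,\mathcal E_{\rm grad}$, the floor that (3) certifies under (S) is asymptotically ten times smaller than the best floor that (1) can certify under (P).

## 5 A Hessian Upper Bound Alone Is Not Enough

The dominance certificate of Gu et al. tests (U). Under (U) and with $C=I$, the standard descent inequality reads
$$\mathbb E\mathcal L(w_{t+1})\le\mathbb E\mathcal L(w_t)-\eta\big(1-\tfrac{\eta L}2\big)\mathbb E\|\nabla\mathcal L(w_t)\|^2+\tfrac12\eta^2\sigma^2h .$$
Summing over $t$ gives
$$\mathcal G_T\le\frac1{2-\eta L}\Big(\frac{2\Delta}{\eta T}+\eta\sigma^2h\Big).\tag4$$
In high dimension, correlated noise essentially cannot improve on this.

**Theorem 5.1 (No Gain from a One-Sided Bound).** *Let $\delta\in(0,1)$, and suppose that $\eta h\ge10\,\delta^{-2}\log(4T/\delta)$. For every normalized $C$, there is a $C^\infty$ loss that satisfies (U), attains its minimum, and has*
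$$\Delta\le2\eta\sigma^2p,\qquad\mathcal G_T\ge\frac{(1-\delta)^2}2\,\eta\sigma^2h .$$

For example, take $\hat H=I_p$, $T=\lceil\eta^{-2}\rceil$ and $\Delta\le2\eta\sigma^2p$, with $\eta$ small and $p$ sufficiently large in terms of $\eta$. By (4) and Theorem 5.1, the minimax value of $\mathcal G_T$ under (U) is $(1+O(\eta))\,\eta\sigma^2p/2$. Under (B) or (S), (3) gives $O(\eta^2\log^2(1/\eta)\,\sigma^2p)$.

The hard loss is a smoothed minimum of many quadratics with Hessian $\hat H$. Fresh noise moves each iterate into a new basin. The gradients then behave like independent noise of their own, which $C$ has no means of cancelling.

## 6 Discussion and Limitations

The benefit of correlated noise predicted by the quadratic model survives on non-convex losses under a two-sided Hessian bound, and to leading order under a purely spectral bound. It can vanish under a one-sided bound. A curvature estimate meant to certify convergence should therefore also account for the negative eigenvalues. Several limitations remain.

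1. Like (1), our results concern full gradients without clipping, and we report no experiments.
2. The constant $220$ is not optimized. When (P) does hold, (1) has a smaller constant than Theorem 4.3 and applies to every $C$.
3. The banded matrices that NoiseCurve computes are covered by Theorem 4.1 but are generally not cancelling. Theorem 4.5 imposes no band constraint.
4. Theorem 5.1 needs $\eta\operatorname{Tr}\hat H\gtrsim\log T$. We do not determine the minimax error under (U) below this threshold.

## A Proofs

We work in an eigenbasis $(e_i)$ of $\hat H$. Write
$$g_t=\nabla\mathcal L(w_t),\quad A_t=\nabla^2\mathcal L(w_t),\quad a=\eta L,\quad\lambda=\frac\eta{1+2a},\quad\kappa=\frac1{1-\lambda L}=\frac{1+2a}{1+a}.$$

### A.1 Integration by Parts and Descent

This subsection assumes only $\|\nabla^2\mathcal L\|_{\rm op}\le L$. Fix a reference matrix $H_0\in\{\hat H,0\}$. When $H_0=0$, the quantities $V,\gamma,d,n$ are formed with $\theta_i=1$.

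**Lemma A.1.** *Fix $t<T$. For functions of $(w_1,\dots,w_t,\xi_t)$, let $\partial^{(i)}$ be the derivative in the constant direction that moves each $w_r$ by $\eta\gamma_{rt}(i)e_i$ and moves $\xi_t$ by $K_{tt}e_i$. There is a random vector $m_t$ such that, for every Lipschitz $C^1$ function $\phi$ and every $i$,*
$$\mathbb E\big[\phi\cdot(\xi_{t,i}+m_{t,i})\big]=\sigma^2\,\mathbb E\,\partial^{(i)}\phi .$$
*Moreover,*
$$\mathbb E\,m_{t,i}^2=\eta^2\sigma^2\sum_{u\le t}\mathbb E\|v_{uti}\|^2,\qquad v_{uti}=\sum_{r\le u,\ r<t}C_{ur}\gamma_{rt}(i)(H_0-A_r)e_i .\tag5$$

*Proof.* The variables $(w_1,\dots,w_t,\xi_t)$ determine $(z_0,\dots,z_t)$ through
$$\xi_r=\frac{w_r-w_{r+1}}\eta-\nabla\mathcal L(w_r)\quad(r<t),\qquad z_u=\sum_{r\le u}C_{ur}\xi_r .$$
This map is a bi-Lipschitz $C^1$ bijection. Its Jacobian is block triangular with constant diagonal blocks. Hence the variables have a density proportional to $\exp(-\sum_{u\le t}\|z_u\|^2/2\sigma^2)$, with Gaussian tails. Integration by parts gives
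$$\sigma^2\,\mathbb E\,\partial^{(i)}\phi=\mathbb E\Big[\phi\sum_{u\le t}\langle z_u,\partial^{(i)}z_u\rangle\Big].$$

We have $\gamma_{0t}=0$ and $\gamma_{r+1,t}=\theta\gamma_{rt}-K_{rt}$. So for $r<t$,
$$\partial^{(i)}\xi_r=(\gamma_{rt}-\gamma_{r+1,t})e_i-\eta\gamma_{rt}A_re_i=K_{rt}e_i+\eta\gamma_{rt}(H_0-A_r)e_i .$$
Since $CK=C^{-\top}$, it follows that $\partial^{(i)}z_u=(C^{-1})_{tu}e_i+\eta v_{uti}$. This proves the identity with $m_{t,i}=\eta\sum_{u\le t}\langle z_u,v_{uti}\rangle$.

The vector $v_{uti}$ depends only on $w_0,\dots,w_u$, and hence only on $z_0,\dots,z_{u-1}$. The summands of $m_{t,i}$ are therefore martingale differences, which gives (5). ∎

**Lemma A.2.** *Let $D_t$ be the supremum of*
$$\sum_i\Big[d_t(i)B_{ii}-2\eta\gamma_{tt}(i)\,e_i^\top B(H_0-A)e_i\Big]$$
*over all Hessians $A,A'$ of $\mathcal L$ and all $B=A'(I+\lambda'A')^{-1}$ with $0\le\lambda'\le\lambda$. Then*
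$$\mathcal G_T\le\frac{4\Delta}{\eta T}+\frac{1+a}T\sum_{t<T}\Big[(1+2a)\,\mathbb E\|m_t\|^2+\eta\sigma^2D_t\Big].$$

*Proof.* For $0<\lambda'\le\lambda$, let $\mathcal L_{\lambda'}(x)=\min_y\{\mathcal L(y)+\|x-y\|^2/2\lambda'\}$, and let $\mathcal L_0=\mathcal L$. Since $\lambda L<1$, the minimizer is the unique solution of $y+\lambda'\nabla\mathcal L(y)=x$, and it is $C^1$ in $(x,\lambda')$. With $A'=\nabla^2\mathcal L(y)$, differentiation gives
$$\nabla\mathcal L_{\lambda'}(x)=\nabla\mathcal L(y),\qquad\partial_{\lambda'}\mathcal L_{\lambda'}=-\tfrac12\|\nabla\mathcal L_{\lambda'}\|^2,\qquad\nabla^2\mathcal L_{\lambda'}(x)=A'(I+\lambda'A')^{-1}.$$

*The gradient step.* By $L$-smoothness,
$$\mathcal L(w_t-\eta g_t)\le\mathcal L(w_t)-\eta\big(1-\tfrac a2\big)\|g_t\|^2,\qquad\mathcal L(w_t)\le\mathcal L_\lambda(w_t)+\tfrac{\kappa\lambda}2\|g_t\|^2 .$$
Here $\kappa\lambda=\eta/(1+a)$, and $1-a/2\ge1/(1+a)$ because $a\le1$. Therefore
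$$\mathcal L(w_t-\eta g_t)\le\mathcal L_\lambda(w_t)-\frac\eta{2(1+a)}\|g_t\|^2 .\tag6$$

*The noise step.* Let $\zeta\sim N(0,I_p)$ be independent of the noise. For $s\in[0,1]$, set
$$Y_s=w_t-\eta g_t-s\eta\xi_t+\eta\sigma\sqrt{s(1-s)K_{tt}}\;\zeta,\qquad\Phi(s)=\mathbb E\,\mathcal L_{s\lambda}(Y_s).$$
Then $\Phi(0)=\mathbb E\mathcal L(w_t-\eta g_t)$ and $\Phi(1)=\mathbb E\mathcal L_\lambda(w_{t+1})$. Let $G$ and $B$ be the gradient and Hessian of $\mathcal L_{s\lambda}$ at $Y_s$. All Hessians are bounded, so $\Phi$ is continuous on $[0,1]$ and may be differentiated under the expectation on $(0,1)$. Gaussian integration by parts in $\zeta$ gives
$$\Phi'(s)=-\tfrac\lambda2\mathbb E\|G\|^2-\eta\,\mathbb E\langle G,\xi_t\rangle+\eta^2\sigma^2\big(\tfrac12-s\big)K_{tt}\,\mathbb E\operatorname{Tr}B .$$
Next,
$$\partial^{(i)}Y_s=\eta\big(\theta_i\gamma_{tt}(i)-sK_{tt}\big)e_i+\eta^2\gamma_{tt}(i)(H_0-A_t)e_i .$$
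Apply Lemma A.1 to $\phi=G_i$, conditionally on $\zeta$, and sum over $i$. The terms containing $sK_{tt}$ cancel. Using $d_t=K_{tt}-2\theta\gamma_{tt}$, we obtain
$$\Phi'(s)\le-\tfrac\lambda2\mathbb E\|G\|^2+\eta\,\mathbb E\langle G,m_t\rangle+\tfrac12\eta^2\sigma^2D_t\le\frac{\eta^2}{2\lambda}\mathbb E\|m_t\|^2+\tfrac12\eta^2\sigma^2D_t .$$

Integrating over $s$ and using (6),
$$\frac\eta{2(1+a)}\mathbb E\|g_t\|^2\le\mathbb E\mathcal L_\lambda(w_t)-\mathbb E\mathcal L_\lambda(w_{t+1})+\frac{\eta(1+2a)}2\mathbb E\|m_t\|^2+\frac{\eta^2\sigma^2}2D_t .$$
Sum over $t$, and use $\mathcal L^*\le\mathcal L_\lambda\le\mathcal L$ and $2(1+a)\le4$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.3.** *If $-\hat H\preceq A\preceq\hat H$, then $\sum_i|v(i)|\,\|Ae_i\|^2\le\|v\|_\mu$ for every $v\in\mathbb R^p$.*

*Proof.* Write $A=\hat H^{1/2}R\hat H^{1/2}$ with $R$ symmetric and $\|R\|_{\rm op}\le1$. The left side is $\sum_{i,j}R_{ij}^2\,\mu_j\mu_i|v(i)|$. The matrix $(R_{ij}^2)$ is doubly substochastic, so it is dominated entrywise by a convex combination of permutation matrices. ∎

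Take $H_0=\hat H$. The map $x\mapsto x/(1+\lambda'x)$ is operator monotone on $(-1/\lambda',\infty)$, so the matrices $B$ in Lemma A.2 satisfy $-\kappa\hat H\preceq B\preceq\hat H$. Also $0\preceq\hat H-A\preceq2\hat H$. Cauchy–Schwarz and Lemma A.3 give
$$D_t\le\sum_i\mu_i\max\{d_t(i),-\kappa d_t(i)\}+4\kappa\eta\|\gamma_{tt}\|_\mu .$$
By Cauchy–Schwarz again,
$$\|v_{uti}\|^2\le n_{ut}(i)\sum_{r\le u}|C_{ur}\gamma_{rt}(i)|\,\|(\hat H-A_r)e_i\|^2 .$$
Summing (5) over $t$ and $i$ and applying Lemma A.3,
$$\sum_t\mathbb E\|m_t\|^2\le\eta^2\sigma^2\sum_r\mathbb E\sum_i\psi_r(i)\|(\hat H-A_r)e_i\|^2\le4\eta^2\sigma^2\sum_r\|\psi_r\|_\mu .$$
Insert both bounds in Lemma A.2, and use $1+a\le2$ and $(1+a)\kappa=1+2a\le3$. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

Let $C$ be cancelling, with first column $(c_j)$. Since $\beta_0c_j=\sum_{l=1}^j|\beta_l|c_{j-l}$ for $j\ge1$, all $c_j$ are nonnegative. The convolution $c*b$ is the all-ones sequence.

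**Lemma A.4.** *For $\theta\in[0,1]$, let $U_t=\sum_{j<t}b_j^2\theta^j$. Then:*

1. *$V_t$ is nondecreasing in $t$. For $\theta=1$, we have $d_t=b_t^2$ and $n_{ut}\le b_{t-u}-b_t$.*
2. *$|\gamma_{tt}|\le\min\{b_0^2,U_t\}$ and $\psi_t\le4U_t$.*
3. *$U_t\le2V_t$, and $(1-\theta)U_t$ is nonincreasing in $\theta$.*

*Proof.* Let $\rho_j=\sum_{l\le j}\beta_l\theta^{j-l}$. Summation by parts gives $\rho_j=b_j-(1-\theta)\sum_{l<j}\theta^{j-1-l}b_l$. From $K=C^{-1}C^{-\top}$,
$$V_t=\sum_{j<t}\rho_j^2,\qquad\gamma_{rt}=\sum_{s<r}\rho_{r-1-s}\,|\beta_{t-s}|\quad(r\le t).\tag7$$

The second formula for $\rho_j$ and $c*b\equiv1$ give $(c*|\rho|)_j\le1+(1-\theta)\sum_{l<j}\theta^l$. This is at most $2$, and equals $1$ when $\theta=1$. Hence
$$n_{ut}\le\sum_{s<u}|\beta_{t-s}|\,(c*|\rho|)_{u-1-s}\le2(b_{t-u}-b_t),$$
without the factor $2$ when $\theta=1$. Together with (7), this proves part 1.

Each $\rho_j$ is a difference of two numbers in $[0,b_0]$, and $\sum_{l>j}|\beta_l|\le b_j$. So (7) gives $|\gamma_{tt}|\le b_0^2$. Also $b_0^2\le U_t$ for $t\ge1$, and $\gamma_{00}=0$. Furthermore,
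$$\psi_r\le2\sum_{t\ge r}|\gamma_{rt}|\sum_{u=r}^tc_{u-r}b_{t-u}=2\sum_{t\ge r}|\gamma_{rt}|\le2\sum_{j<r}|\rho_j|\,b_j .\tag8$$

When $\theta=1$ we have $\rho=b$, and the remaining claims follow. Suppose $\theta<1$ and fix $t$. Since $b$ is nonnegative and nonincreasing, there are weights $\alpha_1,\dots,\alpha_t\ge0$ with $b_j=\sum_k\alpha_k\mathbf 1[j<k]$ for $j<t$. Then $\rho_j=\sum_k\alpha_k\rho^{(k)}_j$, where
$$\rho_j^{(k)}=\theta^j\quad(j<k),\qquad\rho_j^{(k)}=-(1-\theta^k)\theta^{j-k}\quad(j\ge k).$$
Put $S_k=(1-\theta^k)/(1-\theta)$. Then $U_t=\sum_{k,l}\alpha_k\alpha_lS_{\min(k,l)}$, which gives the monotonicity in part 3. Also $\sum_{j<l}|\rho_j^{(k)}|\le2S_{\min(k,l)}$. Thus $\sum_{j<t}|\rho_j|b_j\le2U_t$, and (8) gives $\psi_t\le4U_t$.

Finally, let $k\le l\le t$. The product $\rho_j^{(k)}\rho_j^{(l)}$ can be negative only for $k\le j<l$. Therefore
$$\sum_{j<t}\rho_j^{(k)}\rho_j^{(l)}\ge\sum_{j<k}\theta^{2j}-(1-\theta^k)\sum_{j\ge k}\theta^{2j-k}=\frac{S_k}{1+\theta}\ge\frac{S_k}2 .$$
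Summing with weights $\alpha_k\alpha_l$ gives $V_t\ge U_t/2$. ∎

*Proof of Theorem 4.3.* By part 1 of Lemma A.4, $d_t\ge0$. Moreover,
$$\sum_{t<T}d_t(i)=V_T(i)+(1-\theta_i^2)\sum_{t<T}V_t(i),\qquad1-\theta_i^2\le2\eta\mu_i .$$
So the first noise term in Theorem 4.1 contributes at most $4\mathcal E_{\rm loss}/(\eta T)+4\mathcal E_{\rm grad}$.

By part 2, the other two terms in the bracket total at most $108\eta^2\|U_t\|_\mu$. By part 3, $\mu_iU_t(i)$ is nondecreasing in $\mu_i$, so the rearrangement inequality gives
$$\|U_t\|_\mu=\sum_i\mu_i^2U_t(i)\le2\sum_i\mu_i^2V_t(i).$$
These terms therefore contribute at most $216\,\mathcal E_{\rm grad}$. ∎

*Proof of Theorem 4.4.* Take $H_0=0$, so that $\gamma$ and $d$ do not depend on $i$. The matrices $B$ in Lemma A.2 satisfy $\operatorname{Tr}B\le\operatorname{Tr}A'\le h$ and $\|B\|_F\le\kappa F$. By Lemma A.4,
$$D_t\le h\,b_t^2+2\kappa\eta F^2b_0^2 .$$
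By (5), the triangle inequality and Lemma A.4,
$$\mathbb E\|m_t\|^2=\eta^2\sigma^2\sum_{u\le t}\mathbb E\Big\|\sum_{r\le u,\ r<t}C_{ur}\gamma_{rt}A_r\Big\|_F^2\le\eta^2\sigma^2F^2\sum_{j\le t}(b_j-b_t)^2 .$$
Lemma A.2 and $(1+a)(1+2a)\le1+5a$ now give (2).

For (3), note that $0<\nu\le\eta L\le1$. Let $q_j=4^{-j}\binom{2j}j$, the coefficients of $(1-x)^{-1/2}$. Then $c_j=\ell^{-1/2}q_j(1-\nu)^j$, so $C$ is normalized. The bound on $\ell$ follows from $q_j^2\le1/(\pi j)$ for $j\ge1$.

The coefficients of $\sqrt{1-x}$ beyond index $j$ are negative and sum to $-q_j$. Hence $b_j$ decreases to $b_\infty=\sqrt{\ell\nu}$, and $b_j-b_\infty\le\sqrt\ell\,q_j(1-\nu)^j$. Consequently $C$ is cancelling, and
$$b_0^2=\ell,\qquad\sum_{j\le t}(b_j-b_t)^2\le\ell^2,\qquad\frac1T\sum_{t<T}b_t^2\le2\ell\nu+\frac{2\ell^2}T .$$
The average of the bracket in (2) is thus at most $\eta^2F^2(\ell^2+4\ell)+2\eta h\ell^2/T$, which gives (3). ∎

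### A.4 Proof of Theorem 4.5

*Lower bounds.* The loss $\frac12\|w-w_0\|^2_{\hat H}$ satisfies (P) and has $\Delta=0$. Its error is $\mathcal G_T=\sigma^2\operatorname{Tr}(\Omega K)/T$, where
$$\Omega_{rs}=\sum_i\eta^2\mu_i^2\sum_{\max(r,s)<t<T}\theta_i^{2t-2-r-s}.$$
For normalized $C$ we have $\operatorname{Tr}K^{-1}\le T$. As in Li and Miklau (2013), Cauchy–Schwarz gives $(\operatorname{Tr}\Omega^{1/2})^2\le T\operatorname{Tr}(\Omega K)$.

Extending the sum over $t$ to infinity adds a matrix of rank at most $p$ and bounded norm. The result is the Toeplitz matrix with the continuous symbol $W$. By Szegő's theorem (Grenander and Szegő, 1958), its eigenvalue distribution converges to the law of $W(\omega)$ for uniform $\omega$. By interlacing, the same holds for $\Omega$. Thus $T^{-1}\operatorname{Tr}\Omega^{1/2}\to J$, and $\mathcal N_{\rm P}\ge\sigma^2J^2$.

Put $u=2-2\cos\omega$. Then $|1-\theta_ie^{\mathrm i\omega}|^2=\eta^2\mu_i^2+\theta_iu\le a^2+\omega^2$, so
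$$J\ge\frac{\eta F}\pi\int_0^\pi\frac{d\omega}{\sqrt{a^2+\omega^2}}\ge\frac{\eta F}\pi\log\frac1a .$$

*Upper bounds.* The bound on $\mathcal N_{\rm S}$ follows from (3). For $\mathcal N_{\rm B}$, we construct a cancelling sequence whose generating function satisfies $|\beta(e^{\mathrm i\omega})|^2=J/\sqrt{W(\omega)}$. If $W$ is constant, $C=I$ works.

Otherwise, fix $y>0$. As a function of $u$, the quantity $y^2+W$ is a positive constant plus a positive combination of terms $1/(u+u_k)$ with $u_k>0$. It has negative derivative away from its poles. It has one zero between each two consecutive poles and one to the left of all poles, and by degree these are all its zeros. Its reciprocal is therefore a constant minus a positive combination of terms $1/(u+u_k')$ with $u_k'>0$.

Each function $1/(2-2\cos\omega+u_k')$ has nonnegative Fourier coefficients, by the geometric series. Since
$$W^{-1/2}=\frac2\pi\int_0^\infty\frac{dy}{y^2+W},$$
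all nonconstant Fourier coefficients of $W^{-1/2}$ are nonpositive. As $W^{-1/2}$ is smooth, even and positive, it is a positive multiple of $1-s\varphi(\omega)$. Here $0<s<1$, and $\varphi$ is the characteristic function of a symmetric distribution on $\mathbb Z$.

The Wiener–Hopf factorization for random walks (Feller, 1971, Section XVIII.3) states, in this symmetric case, that $1-s\varphi(\omega)$ is a positive multiple of $|1-\chi(e^{\mathrm i\omega})|^2$. Here $\chi(x)=\mathbb E[s^Nx^{Z}]$, where $N$ is the first time the walk is strictly positive and $Z$ is its position at that time. So $\chi$ has nonnegative coefficients, $\chi(0)=0$ and $\chi(1)\le s<1$. A suitable positive multiple $\beta$ of $1-\chi$ is then cancelling and has the required modulus.

The function $1/\beta$ is analytic in the unit disk with summable coefficients. By Parseval's identity,
$$\sum_jc_j^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sqrt W}J\,d\omega=1,\qquad\mathcal E_{\rm grad}\le\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi W|\beta|^2\,d\omega=\sigma^2J^2 .$$
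Also $\mathcal E_{\rm loss}$ is bounded in $T$, because $\rho$ is summable whenever $\mu_i>0$. Theorem 4.3 completes the proof. ∎

### A.5 Proof of Theorem 5.1

We make the loss constant along the kernel of $\hat H$, so we may assume $\hat H\succ0$. Note that $p\ge\eta h$ still holds. Put $\tau=(1-\delta)\eta\sigma^2/2$.

*A random loss.* For $x=(c,y)\in\mathbb R^p\times\mathbb R$, define
$$Q_x(w)=\tfrac12\|w-c\|_{\hat H}^2+\tau y,\qquad\Lambda(dx)=\det\big(\hat H/2\pi\tau\big)^{1/2}e^y\,dc\,dy .$$
For each fixed $w$, the bijection
$$x\mapsto(g,R)=\big(\nabla Q_x(w),\,e^{Q_x(w)/\tau}\big)\tag9$$
sends $\Lambda$ to the product of $N(0,\tau\hat H)$ and Lebesgue measure on $(0,\infty)$. In particular, $\Lambda\{x':Q_{x'}(w)\le Q_x(w)\}=R$.

Let $\Pi$ be a Poisson process, independent of the noise, with intensity $\Lambda$ restricted to $y\ge-2p$. Let $f=\min_{x\in\Pi}Q_x$. Almost surely, $f$ is locally a minimum of finitely many quadratics, and $f\ge-2p\tau$.

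*Comparison with independent gradients.* Given the noise, a tuple $(x_0,\dots,x_{T-1})$ defines a path by
$$g_t=\nabla Q_{x_t}(w_t),\qquad w_{t+1}=w_t-\eta(g_t+\xi_t),\qquad R_t=e^{Q_{x_t}(w_t)/\tau}.$$
Call a tuple of distinct points of $\Pi$ *valid* if $R_0\le e^p$ and each $x_t$ is the unique minimizer of $Q_x(w_t)$ over $x\in\Pi$. At most one tuple is valid. Let $\Xi=\frac1T\sum_t\|g_t\|^2$ for that tuple, and let $\Xi=0$ if there is none.

Let $\mathcal A$ denote the conditions that involve only the tuple itself:
$$Q_{x_t}(w_t)<Q_{x_s}(w_t)\ \text{ for all }s\ne t,\qquad y_t\ge-2p\ \text{ for all }t,\qquad R_0\le e^p .$$
We use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). It states that the expected sum of a nonnegative functional over distinct $T$-tuples of $\Pi$ equals the integral, against the $T$-fold intensity, of its expectation with the tuple added to $\Pi$.

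An added tuple satisfying $\mathcal A$ is valid if $\Pi$ avoids $\bigcup_t\{x':Q_{x'}(w_t)\le Q_{x_t}(w_t)\}$. This has probability at least $\prod_te^{-R_t}$. Since $w_t$ depends only on the noise and $x_0,\dots,x_{t-1}$, we can apply (9) to each $x_t$ in turn. This gives
$$\mathbb E\,\Xi\ge\mathbb E'\Big[\mathbf 1_{\mathcal A}\,\frac1T\sum_t\|g_t\|^2\Big],\tag{10}$$
where, under $\mathbb P'$, the variables $g_t\sim N(0,\tau\hat H)$ and $R_t\sim\mathrm{Exp}(1)$ are independent of each other and of the noise.

*The event $\mathcal A$ is likely.* Fix $s\ne t$, and let $N=(\tau\hat H)^{-1/2}g_s$. The difference $w_t-w_s$ contains the term $-\eta g_s$ if $s<t$, and does not involve $g_s$ if $s>t$. The rest of it is a centered Gaussian vector with independent coordinates, independent of $g_s$. Hence
$$\frac{Q_{x_s}(w_t)-Q_{x_s}(w_s)}\tau=\frac12\sum_i\Big[(\vartheta_iN_i+\sqrt{v_i}\,N_i')^2-N_i^2\Big]=:\Gamma .$$
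Here $N$ and $N'$ are independent standard Gaussian vectors, and $\vartheta_i\in\{\theta_i,1\}$. In particular, $1-\vartheta_i^2\le2\eta\mu_i$.

For $k=\max(s,t)-1$, the vector $z_k$ enters $w_t-w_s$ with coefficient $\pm\eta/C_{kk}$, and $|C_{kk}|\le1$. So
$$v_i\ge\frac{\eta^2\sigma^2\mu_i}\tau=\frac{2\eta\mu_i}{1-\delta}.$$
For $\alpha=\delta/2$, a two-dimensional Gaussian integral in each coordinate gives
$$\mathbb E'e^{-\alpha\Gamma}=\prod_i\Big(1+\alpha\big[(1-\alpha)v_i-(1-\vartheta_i^2)\big]\Big)^{-1/2}\le\prod_i\Big(1+\frac{\delta^2\eta\mu_i}2\Big)^{-1/2}\le e^{-\delta^2\eta h/5}.$$
The last step uses $\log(1+x)\ge0.8x$ on $[0,\frac12]$.

The condition for the pair $(s,t)$ fails exactly when $(R_t/R_s)e^{-\Gamma}\ge1$. The ratio $R_t/R_s$ is independent of $\Gamma$, and $\mathbb E'(R_t/R_s)^\alpha=\pi\alpha/\sin(\pi\alpha)\le2$. By Markov's inequality, the failure probability is at most $2e^{-\delta^2\eta h/5}$.

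Next, $y_t=\log R_t-\frac12\|(\tau\hat H)^{-1/2}g_t\|^2$, so
$$\mathbb P'(y_t<-2p)\le e^{-p}\,\mathbb E'e^{-y_t/2}=\sqrt\pi\,2^{p/2}e^{-p}\le2e^{-p/2}.$$
Also $\mathbb P'(R_0>e^p)\le e^{-p}$. There are $T^2+1$ conditions in all, and $p\ge\eta h$. Hence
$$\mathbb P'(\mathcal A^c)\le4T^2e^{-\delta^2\eta h/5}\le\delta^2/4 .$$
Since $\mathbb E'\|g_t\|^2=\tau h$ and $\mathbb E'\|g_t\|^4\le3\tau^2h^2$, Cauchy–Schwarz and (10) give $\mathbb E\,\Xi>(1-\delta)\tau h$.

*A fixed smooth loss.* Choose a realization of $\Pi$ with $\mathbb E[\Xi\mid\Pi]>(1-\delta)\tau h$. A valid tuple then exists with positive probability, so $f(w_0)\le p\tau$. Enumerate the points of $\Pi$. Let $f_k$ be the minimum of the first $k$ quadratics, convolved with an even $C^\infty$ mollifier of radius $1/k$.

The function $f_k$ is smooth and coercive, and $f_k-\frac12\|\cdot\|_{\hat H}^2$ is concave. So $f_k$ satisfies (U) and attains its minimum. For large $k$, its initial gap is at most $3p\tau+o(1)\le2\eta\sigma^2p$.

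Fix a noise outcome that has a valid tuple. Then $f=Q_{x_t}$ near each $w_t$, and an even mollifier preserves the gradient of a quadratic. So for all large $k$, the iterates on $f_k$ follow the valid path exactly. By Fatou's lemma,
$$\liminf_{k\to\infty}\mathcal G_T(f_k)\ge\mathbb E[\Xi\mid\Pi]>(1-\delta)\tau h=\frac{(1-\delta)^2}2\,\eta\sigma^2h .$$
Taking $\mathcal L=f_k$ for a sufficiently large $k$ completes the proof. ∎
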